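# The interpolating turnpike in the maximum hands-off control with nonresonant undamped modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the maximum hands-off control of a linear system with undamped modes spreads its action evenly over a long horizon. The system is controllable from each input, and its imaginary eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_d$ are nonzero and simple, with rationally independent frequencies. The initial state has no unstable component and the terminal state has no stable one. The candidate turnpike is the linear interpolation between the free motion leaving the initial state and the free motion reaching the terminal state. It is proved that the optimal trajectory approaches this curve for all such end points if and only if $|k\cdot\omega|\prod_j\max(1,|k_j|)\to\infty$ as $k\to\infty$ in $\mathbb Z^d$. Almost all frequency vectors, and all rationally independent algebraic ones, satisfy the condition and give a polynomial rate. For two frequencies, the threshold lies at irrationality exponent 3.

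## I. Introduction

The maximum hands-off control [2] transfers a system between two states while keeping the actuators off for as long as possible. Under a normality condition it coincides with the minimum fuel control [3]. Its behavior on long horizons belongs to turnpike theory [4], which looks for a simple curve that the optimal trajectories follow. Sakamoto and Nagahara [1] proved that the control exists for large horizons when the initial state has no unstable component and the terminal state has no stable one. This existence theorem allows imaginary eigenvalues. Their turnpike theorem, in which the turnpike is the origin, excludes them. One may therefore ask which curve the trajectory follows when undamped modes are present.

The closest work known to us is that of Agrachev and Kazandjian [5] on $L^1$ optimal stabilization. They treat hyperbolic systems in any dimension and solve the single harmonic oscillator, where the control is a periodic train of pulses. For smooth costs, imaginary characteristic roots obstruct the exponential turnpike [7], and turnpikes along which some coordinates move at constant speed are obtained in [6]. The latter result requires a nondegenerate Hamiltonian and an interior control, so it does not cover bang-off-bang controls. For time-optimal control of several oscillators, averaging over a torus works under nonresonance alone [8]; see also [9] for the density of switchings. In the hands-off problem the total on-time stays bounded, so one must average over a subset of the torus that shrinks as the horizon $T$ grows.

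In this paper, we take the end points $x_0,x_f$ of [1], assume that the imaginary eigenvalues are simple and nonresonant, and compare the optimal trajectory with
$$\bar x_T(t)=\Big(1-\frac tT\Big)e^{At}x_0+\frac tT\,e^{A(t-T)}x_f. \tag{1}$$
We show that (1) is a turnpike for all these end points exactly when the frequencies satisfy an explicit Diophantine condition (Theorem 4.4). If the condition fails, there are fixed end points for which, on arbitrarily long horizons, almost all of the control action falls in an arbitrarily small fraction of the horizon. Hyperbolic modes and several inputs are allowed. We are not aware of an earlier arithmetic criterion of this kind.

The paper proceeds as follows. § II bounds the switching functions uniformly in $T$, and § III proves an equidistribution estimate for shrinking sets. § IV contains the criterion and its consequences. § V gives examples, two of which show the role of nonresonance.

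## II. The maximum hands-off control and its switching functions

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad B=[b_1,\dots,b_m].$$
Let $B_\infty$ be the set of measurable controls on $[0,T]$ with $|u^l(t)|\leqslant1$ for all $l$. With $\mu$ the Lebesgue measure, put
$$\|u\|_0=\sum_l\mu\{t\mid u^l(t)\neq0\},\qquad \|u\|_1=\sum_l\int_0^T|u^l|\,dt.$$
Thus the on-times of the inputs are added, as in [2].

**Problem 1.** Minimize $\|u\|_0$ over the controls in $B_\infty$ that steer $x(0)=x_0$ to $x(T)=x_f$.

**Assumption 1.** $A$ is nonsingular and each pair $(A,b_l)$ is controllable.

**Assumption 2.**

(i) The imaginary eigenvalues of $A$ are $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_d$, with $d\geqslant1$ and $\omega_j>0$, and they are algebraically simple.

(ii) $k\cdot\omega\neq0$ for all nonzero $k\in\mathbb Z^d$.

Part (ii) is not used in this section. In suitable linear coordinates $x=(x^-,z,x^+)$, with $z\in\mathbb C^d$, the system reads
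$$\dot x^\pm=A_\pm x^\pm+B_\pm u,\qquad \dot z_j=\mathrm i\omega_jz_j+\sum_l\beta_{jl}u^l .$$
Here $|e^{A_-t}|+|e^{-A_+t}|\leqslant Ce^{-\alpha t}$ for $t\geqslant0$ and some $\alpha>0$, and all $\beta_{jl}$ are nonzero by controllability. We use the Euclidean norm and the real inner product of these coordinates. The end points considered in [1] form the space
$$X=\{(x_0,x_f)\mid x_0^+=0,\ x_f^-=0\}.$$
Let $X_R$ be its subset where $|x_0|,|x_f|\leqslant R$. Positive constants $C,c$, and the meaning of "large $T$", may depend on $A,B,R$ but not on the end points in $X_R$. The constants never depend on $T$.

The boundary conditions are equivalent to $M_Tu=g_T$, where
$$M_Tu=\Big(\int_0^Te^{A_-(T-t)}B_-u\,dt,\ \Big(\sum_l\beta_{jl}\int_0^Te^{-\mathrm i\omega_jt}u^l\,dt\Big)_j,\ \int_0^Te^{-A_+t}B_+u\,dt\Big),$$
$$g_T=\big(-e^{A_-T}x_0^-,\ \zeta(T),\ e^{-A_+T}x_f^+\big),\qquad \zeta_j(T)=e^{-\mathrm i\omega_jT}z_{f,j}-z_{0,j}.$$
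A multiplier $\lambda=(\lambda^-,\lambda_1,\dots,\lambda_d,\lambda^+)$ defines switching functions $\sigma_l$ by $\langle\lambda,M_Tu\rangle=\sum_l\int_0^T\sigma_lu^l\,dt$. They split as
$$\sigma_l=f_l+h_l,\qquad f_l(t)=\operatorname{Re}\sum_j\bar\lambda_j\beta_{jl}e^{-\mathrm i\omega_jt},\qquad |h_l(t)|\leqslant C|\lambda|e^{-\alpha\min(t,T-t)}. \tag{2}$$
Let $\mathrm{dz}(y)=\operatorname{sign}y$ for $|y|>1$, and $\mathrm{dz}(y)=0$ otherwise. The form of the control in the next proposition is classical [2], [3], as is the duality argument [10]. We need the uniformity in $T$.

**Proposition 2.1.** *Suppose that Assumptions 1 and 2(i) hold. For $(x_0,x_f)\in X_R$ and large $T$, Problem 1 has a unique solution $u_T$, and $V_T:=\|u_T\|_0=\|u_T\|_1\leqslant C$. There is a multiplier with $|\lambda|\leqslant C$ such that $u_T^l=\mathrm{dz}(\sigma_l)$ a.e. and*
$$V_T\leqslant\|u\|_1+\langle\lambda,g_T-M_Tu\rangle\quad\text{for all }u\in B_\infty. \tag{3}$$

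*Proof.* (Step 1) By controllability, each $w=(w^-,w^0,w^+)$ equals $\int_0^1e^{-At}Bu_w\,dt$ for a control with $\|u_w\|_\infty\leqslant C|w|$. The translate of $u_w$ to $[\tau,\tau+1]$ is mapped by $M_T$ to
$$\big(e^{A_-(T-\tau)}w^-,\ (e^{-\mathrm i\omega_j\tau}w_j^0)_j,\ e^{-A_+\tau}w^+\big).$$
Given $g=(g^-,g^0,g^+)$, produce $g^+$ with $\tau=0$, produce $g^-$ with $\tau=T-1$, and produce $g^0/\lfloor T\rfloor$ with each of $\tau=0,\dots,\lfloor T\rfloor-1$. The sum $u$ of these controls satisfies
$$M_Tu=g,\qquad\|u\|_1\leqslant C|g|,\qquad\|u\|_\infty\leqslant C(|g^-|+|g^+|+|g^0|/T).$$
Hence, for large $T$, the nonnegative convex function $\Phi(g)=\inf\{\|u\|_1\mid u\in B_\infty,\ M_Tu=g\}$ is at most $C$ on a ball of fixed radius about $g_T$. It therefore has a subgradient $\lambda$ at $g_T$ with $|\lambda|\leqslant C$. This gives (3) with $\Phi(g_T)$ on the left.

(Step 2) The infimum $\Phi(g_T)$ is attained, by weak compactness. A minimizer gives equality in (3), so it minimizes $\sum_l\int(|u^l|-\sigma_lu^l)\,dt$ over $B_\infty$. Let $\chi$ be the characteristic polynomial of $-A$. Since $\chi(d/dt)\sigma_l=0$ and $\chi(0)\neq0$, the analytic function $\sigma_l$ equals $\pm1$ at only finitely many times. Thus the minimizer is unique and has components $\mathrm{dz}(\sigma_l)$. It is also the unique solution of Problem 1, because $\|u\|_0\geqslant\|u\|_1$ on $B_\infty$, with equality for this control. ∎

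**Lemma 2.2.** *In Proposition 2.1, let $y$ be $\sigma_l$ or $f_l$. For every interval $I\subset[0,T]$ of length at most 1 and every $\eta>0$,*
$$\mu\{t\in I\mid \big||y(t)|-1\big|\leqslant\eta\}\leqslant C\eta^{1/n}.$$

*Proof.* Put $\tilde y=y\mp1$. Since $\chi(d/dt)\tilde y=\mp\chi(0)$, at each time one of $\tilde y,\dots,\tilde y^{(n)}$ has modulus at least $2c$. The derivatives up to order $n+1$ are bounded by $C$. So $I$ splits into at most $C$ intervals, on each of which $|\tilde y^{(r)}|\geqslant c$ for some $r\leqslant n$.

We may assume $\eta<c$, and then the intervals with $r=0$ contribute nothing. For $r\geqslant1$, van der Corput's sublevel estimate (see [11]) states that $|\tilde y^{(r)}|\geqslant c$ on an interval implies $\mu\{|\tilde y|\leqslant\eta\}\leqslant C_r(\eta/c)^{1/r}$ there. ∎

## III. Equidistribution in shrinking sets

The estimate of this section uses the Fourier method of discrepancy theory [12]. Multiplicative Diophantine conditions are known to govern the related problem of counting lattice points in aligned boxes [13].

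Call a Borel set $\Omega\subset[-\pi,\pi]^d$ *solid* if $\theta\in\Omega$ and $|\theta_j'|\leqslant|\theta_j|$ for all $j$ imply $\theta'\in\Omega$. Write $\mathbf 1=(1,\dots,1)$ and $\Gamma_\Omega(\theta)=\sum_{q\in\mathbb Z^d}1_\Omega(\theta+2\pi q)$.

**Proposition 3.1.** *Let $T,L\geqslant1$ and $\delta\in(0,1]^d$. Suppose that no nonzero $k\in\mathbb Z^d$ satisfies*
$$|k\cdot\omega|\leqslant L/T,\qquad |k_j|\leqslant L/\delta_j\quad(j=1,\dots,d). \tag{4}$$
*Let $\Omega\subset\prod_j[-\pi\delta_j,\pi\delta_j]$ be solid, and let $G(\theta)$ be $1$ or one of the $e^{-\mathrm i\theta_j}$. Then, for every $\phi\in\mathbb R^d$ and every interval $I\subset[0,T]$,*
$$\Big|\int_I(G\Gamma_\Omega)(\omega t-\phi)\,dt-\frac{\mu(I)}{(2\pi)^d}\int_\Omega G\,d\theta\Big|\leqslant C_d\frac{T\delta_1\cdots\delta_d}{L}, \tag{5}$$
*where $C_d$ depends only on $d$.*

*Proof.* (Step 1) Put $D=\operatorname{diag}(\delta_j)$ and define a measure $\nu$ on $\mathbb R^{1+d}$ by
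$$\int F\,d\nu=\frac{(2\pi)^d}{T\det D}\sum_{q\in\mathbb Z^d}\int_{\mathbb R}F\big(t/T,\ D^{-1}(\omega t-\phi+2\pi q)\big)\,dt.$$
For a Schwartz function $F$, Poisson summation gives
$$\int F\,d\nu=\sum_{k\in\mathbb Z^d}e^{-\mathrm ik\cdot\phi}\hat F(-Tk\cdot\omega,\ Dk).$$
If $\hat F$ is supported in $[-L,L]^{1+d}$, only the term $k=0$ remains.

Fix a Schwartz function $K\geqslant0$ of integral 1 that is positive on $[-1,1]^{1+d}$ and whose Fourier transform is supported in that cube. With $K_L=L^{1+d}K(L\,\cdot)$, we obtain
$$\int K_L(w-w')\,d\nu(w')=1\quad\text{for all }w. \tag{6}$$
In particular, every cube of side $1/L$ has $\nu$-measure at most $C_dL^{-1-d}$. By the decay of $K$, the shell $r-1\leqslant L|w-w'|_\infty<r$ then contributes at most $C_dr^{-d-3}$ to (6), for $r=1,2,\dots$

(Step 2) Now take $F(s,\xi)=1_I(Ts)\,(G1_\Omega)(D\xi)$, and let $o(w,\rho)$ be the supremum of $|F(w')-F(w)|$ over $|w'-w|_\infty<\rho$. We claim that
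$$\int o(w,\rho)\,dw\leqslant C_d\,\rho(1+\rho)^d. \tag{7}$$
For $\rho\geqslant1$, this holds because $F$ is supported in $[0,1]\times[-\pi,\pi]^d$. For $\rho<1$, the Lipschitz factor $G(D\xi)$ and the ends of $I$ contribute at most $C_d\rho$.

It remains to measure the points $\xi$ within distance $\rho$ of both $D^{-1}\Omega$ and its complement. They lie in $[-\pi-1,\pi+1]^d$, and those with some $|\xi_j|\leqslant\rho$ have measure at most $C_d\rho$. By symmetry, consider those with all $\xi_j>\rho$. Solidity gives $\xi-\rho\mathbf 1\in D^{-1}\Omega$ and $\xi+\rho\mathbf 1\notin D^{-1}\Omega$. Hence two such points cannot differ by $s\mathbf 1$ with $s\geqslant2\rho$. Integration along lines parallel to $\mathbf 1$ proves (7).

(Step 3) By (6) and (7),
$$\Big|\int F\,d\nu-\int F\,dw\Big|\leqslant\iint|F(w')-F(w)|K_L(w-w')\,d\nu(w')\,dw\leqslant C_d\sum_{r\geqslant1}r^{-d-3}\frac rL(1+r)^d.$$
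The right side is at most a constant times $1/L$. Multiplying by $T\det D/(2\pi)^d$ gives (5). ∎

To treat all shapes $\delta$ at once, define
$$\Pi(k)=\prod_{j=1}^d\max(1,|k_j|),\qquad\kappa(T)=\min_{k\in\mathbb Z^d\setminus\{0\}}\max\Big\{T|k\cdot\omega|,\ \big(\Pi(k)/T\big)^{1/d}\Big\}.$$
For integer vectors, $|k|$ is the maximum norm. Our Diophantine condition is
$$\Pi(k)\,|k\cdot\omega|\to\infty\quad\text{as }|k|\to\infty,\ k\in\mathbb Z^d. \tag{D}$$

**Corollary 3.2.** *If (D) holds, then $\kappa(T)\to\infty$. Moreover, for large $T$ and all $\delta\in(0,1]^d$, the left side of (5) is at most $C(1+T\delta_1\cdots\delta_d)/\kappa(T)$.*

*Proof.* If $\kappa(T)\leqslant M$, the minimizing $k$ satisfies $\Pi(k)|k\cdot\omega|\leqslant M^{d+1}$, so it belongs to a fixed finite set. Condition (D) forces $k\cdot\omega\neq0$, and therefore $T|k\cdot\omega|\leqslant M$ bounds $T$.

For the second statement, if $T\delta_1\cdots\delta_d<1$, enlarge the $\delta_j$ until this product equals 1. Take $L=\kappa(T)/2$. A nonzero solution of (4) would have $\Pi(k)\leqslant L^dT$ and $T|k\cdot\omega|\leqslant L$, contrary to the definition of $\kappa(T)$. So Proposition 3.1 applies. ∎

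## IV. Turnpike phenomenon with undamped modes

Let $x_T$ be the trajectory of $u_T$. With $\bar x_T$ as in (1), put
$$\Delta_T=\max_{0\leqslant t\leqslant T}|x_T(t)-\bar x_T(t)|.$$
We say that $(x_0,x_f)$ has the *interpolating turnpike property* if $\Delta_T\to0$ as $T\to\infty$. The $j$th undamped component of $\bar x_T$ is $e^{\mathrm i\omega_jt}\big(z_{0,j}+\frac tT\zeta_j(T)\big)$. In the rotating frame, this is a straight line traveled at constant speed.

We measure how unevenly a function $y$ is spread over the horizon by
$$\mathcal D(y)=\max_{0\leqslant t\leqslant T}\Big|\int_0^ty\,ds-\frac tT\int_0^Ty\,ds\Big|.$$

### A. Reduction to the torus

Take $\lambda$ from Proposition 2.1 and put $v^l=\mathrm{dz}(f_l)$. The terms $h_l$ need not be small near the ends of the horizon, but the next lemma shows that they can be dropped.

**Lemma 4.1.** *Suppose that $T^{-2}\leqslant\varepsilon\leqslant1/2$ and $|f_l|\leqslant1+\varepsilon$ for all $l$. Then*
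$$\|u_T-v\|_1\leqslant C\varepsilon^{1/(2n)},\qquad\Delta_T\leqslant C\varepsilon^{1/(2n)}+C\max_{j,l}\mathcal D(e^{-\mathrm i\omega_jt}v^l).$$

*Proof.* (Step 1) The constraint $M_Tu_T=g_T$ gives
$$\sum_l\int_0^Th_lu_T^l\,dt=\langle\lambda^-,g_T^-\rangle+\langle\lambda^+,g_T^+\rangle=O(e^{-\alpha T}).$$
Therefore
$$\sum_l\int_0^T(|\sigma_l|-1)_+\,dt=\sum_l\int_0^T(\sigma_lu_T^l-|u_T^l|)\,dt\leqslant\varepsilon V_T+Ce^{-\alpha T}\leqslant C\varepsilon.$$
Let $I\subset[0,T]$ be an interval of length at most 1. Lemma 2.2 and Markov's inequality give $\int_I|u_T^l|\,dt\leqslant C\eta^{1/n}+C\varepsilon/\eta$ for every $\eta>0$. Taking $\eta=\varepsilon^{n/(n+1)}$, and applying Lemma 2.2 to $f_l$ as well, we get
$$\int_I(|u_T^l|+|v^l|)\,dt\leqslant C\varepsilon^{1/(n+1)}. \tag{8}$$

(Step 2) Where $u_T^l\neq v^l$, one has $\big||f_l|-1\big|\leqslant|h_l|$. If $I$ is at distance at least $q$ from $\{0,T\}$, then (2) and Lemma 2.2 give $\int_I|u_T^l-v^l|\,dt\leqslant Ce^{-\alpha q/n}$. Hence, as $n\geqslant2$,
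$$\|u_T-v\|_1\leqslant C\sum_{q\geqslant0}\min\big(\varepsilon^{1/(n+1)},e^{-\alpha q/n}\big)\leqslant C\varepsilon^{1/(n+1)}\log\frac1\varepsilon\leqslant C\varepsilon^{1/(2n)}.$$

(Step 3) The stable component of $x_T-\bar x_T$ is
$$\frac tTe^{A_-t}x_0^-+\int_0^te^{A_-(t-s)}B_-u_T\,ds.$$
By (8), its norm is at most $C/T+C\varepsilon^{1/(n+1)}$. The unstable component is estimated in the same way, backward from $T$. The $j$th undamped component has modulus at most $\sum_l|\beta_{jl}|\,\mathcal D(e^{-\mathrm i\omega_jt}u_T^l)$, and Step 2 allows us to replace $u_T$ by $v$. ∎

We next describe $v^l$ on the torus. Fix $l$ and write
$$f_l(t)=\sum_ja_j\cos(\omega_jt-\phi_j),\qquad a_j=|\lambda_j\beta_{jl}|,\qquad\varepsilon_l=\sum_ja_j-1.$$
If $\varepsilon_l\leqslant0$, then $v^l=0$. If $\varepsilon_l>0$, put
$$\Omega=\Big\{\theta\in[-\pi,\pi]^d\ \Big|\ \sum_ja_j(1-\cos\theta_j)<\varepsilon_l\Big\},\qquad\delta_j=\min\Big(1,\sqrt{\varepsilon_l/a_j}\Big),$$
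with $\delta_j=1$ when $a_j=0$. Note that $\delta_j^2\geqslant\varepsilon_l/(1+\varepsilon_l)$. For almost every $t$,
$$v^l(t)=\Gamma_\Omega(\omega t-\phi)-\Gamma_\Omega(\omega t-\phi-\pi\mathbf 1), \tag{9}$$
and $|v^l|$ is the sum of the same two terms.

On $[-\pi,\pi]$ we have $2\theta^2/\pi^2\leqslant1-\cos\theta\leqslant\theta^2/2$. So the solid set $\Omega$ lies in $\prod_j[-\pi\delta_j,\pi\delta_j]$. Also, $f_l\geqslant1+\varepsilon_l/2$ whenever $\omega t-\phi$ lies modulo $2\pi$ in
$$\Omega_0=\prod_j\big[-\delta_j/\sqrt d,\ \delta_j/\sqrt d\big].$$
Since $|h_l|\leqslant Ce^{-\alpha T/4}$ on $[T/4,3T/4]$, for large $T$ we obtain
$$V_T\geqslant\int_{T/4}^{3T/4}\Gamma_{\Omega_0}(\omega t-\phi)\,dt\qquad\text{if }\varepsilon_l\geqslant\frac1{dT^2}. \tag{10}$$

### B. A necessary and sufficient condition

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 and condition (D) hold. Then, for $(x_0,x_f)\in X_R$ and large $T$,*
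$$\Delta_T+\max_l\mathcal D(|u_T^l|)\leqslant C\big(\kappa(T)^{-1}+T^{-1/(dn)}\big).$$

*Proof.* (Step 1) Fix $l$ with $\varepsilon_l>0$. We show that $w=T\delta_1\cdots\delta_d$ is bounded. Suppose that $w\geqslant1$. Some $a_j$ is at least $1/d$, so $w\leqslant T\sqrt{d\varepsilon_l}$ and (10) applies. By Corollary 3.2, for large $T$,
$$V_T\geqslant cw-C(1+w)/\kappa(T)\geqslant cw/2.$$
Since $V_T\leqslant C$, we have $w\leqslant C$. The bound $\delta_j^2\geqslant\varepsilon_l/(1+\varepsilon_l)$ then gives $\varepsilon_l\leqslant CT^{-2/d}$.

(Step 2) Apply Corollary 3.2 to both terms of (9), with $I=[0,t]$ and $I=[0,T]$. The main terms are linear in the length of $I$, so they cancel in $\mathcal D$. This yields
$$\mathcal D(|v^l|)+\max_j\mathcal D(e^{-\mathrm i\omega_jt}v^l)\leqslant C/\kappa(T),$$
which is trivially true when $\varepsilon_l\leqslant0$. Lemma 4.1 with $\varepsilon=CT^{-2/d}$ completes the proof. ∎

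For the converse, fix $R_1,\dots,R_d>0$. Let $Y\subset X$ be the $2d$-dimensional torus of pairs with $x_0^\pm=x_f^\pm=0$ and $|z_{0,j}|=|z_{f,j}|=R_j$.

**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold and (D) fails. Then all pairs in a dense $G_\delta$ subset of $Y$ have the following property. For each $\eta>0$, there are $\gamma>0$ and arbitrarily large $T$ such that*

*(a) $\Delta_T\geqslant\gamma$ and $V_T\geqslant\gamma$;*

*(b) outside $m$ intervals of length at most $\eta T$, the total on-time of $u_T$ is at most $1/T$.*

*Proof.* By Baire's theorem, it suffices to treat one $\eta\leqslant1/(2m)$. Let $k$ run through a sequence with $|k|\to\infty$ and $\Pi(k)|k\cdot\omega|\leqslant M$. Constants may now depend on $\eta$, $M$ and the $R_j$, but not on $k$. Put
$$S=\frac{\pi}{|k\cdot\omega|},\qquad N_j=\max(1,|k_j|),\qquad\Sigma=\max_l\sum_j|\beta_{jl}|N_j^2.$$
Then $S\geqslant\pi\Pi(k)/M$. Both $S$ and $\Sigma$ tend to infinity, and $\Sigma\leqslant CS^2$.

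(Step 1) We construct an extremal that acts only in short windows. For $\phi\in[0,2\pi]^d$ and $t\in\mathbb R$, define
$$\theta_{jl}(t)=\omega_jt-\phi_j-\arg\beta_{jl},\qquad P_l(t)=\sum_j|\beta_{jl}|N_j^2\cos\theta_{jl}(t).$$
Let $s_0=\eta^2\min_{j,l}|\beta_{jl}|/(4d^2)$. For $0\leqslant s\leqslant s_0$, put
$$f_l^*=P_l/(\Sigma-s),\qquad v_*^l=\mathrm{dz}(f_l^*).$$
The $f_l^*$ have the form (2), with a common multiplier $\lambda^*$ satisfying $|\lambda_j^*|=N_j^2/(\Sigma-s)\leqslant C$.

If $P_l(t)>\Sigma-2s_0$, then $|\beta_{jl}|N_j^2(1-\cos\theta_{jl})<2s_0$ for each $j$. So each $\theta_{jl}$ is within $\pi\eta/(2dN_j)$ of $2\pi\mathbb Z$. If $P_l(t)<-\Sigma+2s_0$, the same holds for $\theta_{jl}-\pi$. In both cases $t$ belongs to
$$W_l=\Big\{t\ \Big|\ \operatorname{dist}\Big(\sum_jk_j\theta_{jl}(t),\ \pi\mathbb Z\Big)\leqslant\frac{\pi\eta}2\Big\}.$$
This set is $S$-periodic, with one interval of length $\eta S$ per period. Outside $W=\bigcup_lW_l$,
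$$1-|f_l^*|\geqslant s_0/\Sigma\geqslant cS^{-2}. \tag{11}$$
Since $m\eta\leqslant1/2$, the set $W$ has a gap of length at least $S/(2m)$.

(Step 2) We choose $\phi$ and $s$. Start with $s=s_0$ and an index $l$ attaining $\Sigma$. Then $v_*^l=1$ whenever each $\theta_{jl}$ is within $c/N_j$ of $2\pi\mathbb Z$. Hence the mean over $\phi$ of $\int_0^S|v_*^l|\,dt$ is at least $cS/\Pi(k)$. This is at least $2r$, for some $r>0$ independent of $k$. Decrease $r$ so that $r|\beta_{jl}|\leqslant R_j$ for all $j,l$.

Choose $\phi$ for which the integral is at least $2r$, and let $t_0\in[0,S]$ be the midpoint of a gap of length at least $S/(2m)$. On one of $[t_0-S,t_0]$ and $[t_0,t_0+S]$, the total on-time of $v_*$ is at least $r$. After a time shift, which only changes $\phi$, this interval is $[0,S]$. Then $W$ is at distance at least $S/(4m)$ from $0$ and $S$.

The on-time in $[0,S]$ is continuous in $s$, because the $P_l$ are analytic and nonconstant. It vanishes at $s=0$. Choose $s$ so that it equals $r$, and put
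$$\zeta_j^*=\sum_l\beta_{jl}\int_0^Se^{-\mathrm i\omega_jt}v_*^l\,dt.$$
Then
$$|\zeta_j^*|\leqslant R_j,\qquad r\leqslant\sum_l\int_0^Sf_l^*v_*^l\,dt=\operatorname{Re}\sum_j\bar\lambda_j^*\zeta_j^*\leqslant C|\zeta^*|. \tag{12}$$

(Step 3) We show that nearby optimal controls use the same windows. Fix $H>0$, and let $k$ be large enough that $H\leqslant S/(8m)$. Let $0\leqslant\tau\leqslant H$ and $S\leqslant T\leqslant S+H$. Consider the open set of pairs in $Y$ with
$$|\zeta_j(T)-e^{-\mathrm i\omega_j\tau}\zeta_j^*|<S^{-4}\quad(j=1,\dots,d). \tag{13}$$
Let $\tilde f_l,\tilde v,\tilde W$ be the translates of $f_l^*,v_*,W$ by $\tau$, restricted to $[0,T]$. The set $\tilde W$ is a union of $m$ intervals of length $\eta S$, at distance at least $S/(8m)$ from $0$ and $T$.

The hyperbolic components of $M_T\tilde v$ are thus exponentially small in $S$, and its undamped components are $e^{-\mathrm i\omega_j\tau}\zeta_j^*$. So $|M_Tu_T-M_T\tilde v|\leqslant CS^{-4}$. By (3), $\|u_T\|_1\leqslant\|\tilde v\|_1+CS^{-4}$. Since $\lambda^*$ is bounded, it follows that
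$$\sum_l\int_0^T\Big[\big(|u_T^l|-\tilde f_lu_T^l\big)-\big(|\tilde v^l|-\tilde f_l\tilde v^l\big)\Big]dt\leqslant CS^{-4}.$$
Each integrand is nonnegative, because $\tilde v^l=\mathrm{dz}(\tilde f_l)$. Outside $\tilde W$ it is at least $cS^{-2}|u_T^l|$, by (11). The on-time of $u_T$ outside $\tilde W$ is therefore at most $CS^{-2}$, which proves (b) for large $k$.

By (12) and (13), $|\zeta(T)|\geqslant cr$, and so $V_T\geqslant cr$. Up to time $S/(8m)$, the undamped part of $x_T$ moves by at most $CS^{-2}$ in the rotating frame. That of $\bar x_T$ moves by at least $|\zeta(T)|/(16m)$. This proves (a) for large $k$, with $\gamma$ independent of $H$ and $k$.

(Step 4) Take any pair in $Y$ and any $\rho>0$. By Kronecker's theorem, there is $H$ such that every segment of duration $H$ of the flow $\omega t$ is $\rho$-dense modulo $2\pi$. For large $k$, use (12) to write $\zeta_j^*=q_j-p_j$ with $|p_j|=|q_j|=R_j$. Choose first $\tau\in[0,H]$, and then $T\in[S,S+H]$, so that
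$$z_{0,j}'=e^{-\mathrm i\omega_j\tau}p_j,\qquad z_{f,j}'=e^{\mathrm i\omega_j(T-\tau)}q_j$$
are within $C\rho$ of $z_{0,j}$ and $z_{f,j}$. For the primed pair, the left side of (13) is zero.

Thus, for every $N$, the open sets of Step 3 with $T\geqslant N$ have a dense union in $Y$. The intersection of these unions over $N$ is the required set. ∎

The two theorems together give the main result.

**Theorem 4.4.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) Every pair in $X$ has the interpolating turnpike property.*

*(ii) $\Delta_T\to0$ uniformly on bounded subsets of $X$.*

*(iii) The frequencies satisfy (D).*

**Corollary 4.5.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\omega$ lies outside a certain null set, or if all $\omega_j$ are algebraic, then $\Delta_T\leqslant CT^{-1/(dn)}$ on $X_R$ for large $T$. In particular, this holds when $A$ has rational entries.*

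*(ii) For $d=2$, condition (D) is equivalent to $q^2\operatorname{dist}(q\omega_1/\omega_2,\mathbb Z)\to\infty$ as $q\to\infty$ in $\mathbb N$. It holds if the irrationality exponent of $\omega_1/\omega_2$ is less than 3, and fails if that exponent exceeds 3.*

*Proof.* (i) We show in both cases that
$$|k\cdot\omega|\geqslant c|k|^{3/4}/\Pi(k)\quad\text{for all }k\neq0. \tag{14}$$
In a bounded set, the $\omega$ violating (14) with $c=1$ for a given $k$ have measure at most $C|k|^{-1/4}/\Pi(k)\leqslant C\Pi(k)^{-1-1/(4d)}$. This is summable in $k$, so the Borel–Cantelli lemma settles the first case.

For the second, we use Schmidt's theorem [14]: if $1,\xi_1,\dots,\xi_r$ are real algebraic numbers, linearly independent over $\mathbb Q$, and $\epsilon>0$, then only finitely many tuples of nonzero integers satisfy
$$|q_1\cdots q_r|^{1+\epsilon}\operatorname{dist}(q_1\xi_1+\dots+q_r\xi_r,\mathbb Z)<1.$$
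Choose $j_0$ with $|k_{j_0}|=|k|$. If no other $k_j$ is nonzero, (14) is immediate. Otherwise apply the theorem, with $\epsilon=1/(4d)$, to the ratios $\omega_j/\omega_{j_0}$ for which $j\neq j_0$ and $k_j\neq0$. It gives $|k\cdot\omega|\geqslant c(\Pi(k)/|k|)^{-1-\epsilon}$, which implies (14).

Now (14) implies (D) and $|k\cdot\omega|\geqslant c\Pi(k)^{3/(4d)-1}$. For the $k$ attaining $\kappa=\kappa(T)$, this gives $\kappa/T\geqslant c(\kappa^dT)^{3/(4d)-1}$. Hence $\kappa\geqslant cT^{3/(d(4d+1))}\geqslant cT^{1/(dn)}$, since $n\geqslant2d$. Theorem 4.2 applies.

(ii) Only vectors with $|k\cdot\omega|\leqslant\omega_2/2$ matter in (D). For these, $|k\cdot\omega|=\omega_2\operatorname{dist}(k_1\omega_1/\omega_2,\mathbb Z)$, and $\Pi(k)$ is comparable to $k_1^2$ when $|k|$ is large. ∎

### C. Single-input systems without the Diophantine condition

For $m=1$, put $r_j(T)=|\zeta_j(T)|/|\beta_{j1}|$. This is a lower bound for the on-time that the $j$th mode alone requires. The next theorem shows that the turnpike can fail only when the two largest of these numbers nearly coincide.

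**Theorem 4.6.** *Let $m=1$, and suppose that Assumptions 1 and 2 hold.*

*(i) $V_T-\max_jr_j(T)\to0$ uniformly on $X_R$.*

*(ii) For each $\gamma>0$, $\Delta_T\to0$ uniformly over the pairs in $X_R$ for which one $r_j(T)$ exceeds all the others by at least $\gamma$.*

*(iii) If $(x_0,x_f)\in X$ and $z_{0,j}z_{f,j}\neq0$ for all $j$, then $\{T\mid\Delta_T>\eta\}$ has density zero for each $\eta>0$.*

*Proof.* (Step 1) Fix $L\geqslant1$. For a shape $(\delta_1,1,\dots,1)$, the inequalities (4) imply $|k|\leqslant CL$, whatever $\delta_1$ is. By nonresonance, they have no nonzero solution for large $T$. So Proposition 3.1 applies to these shapes with any fixed $L$.

If $\varepsilon_1$ exceeded a positive constant along a sequence $T\to\infty$, then $\Omega_0$ would contain a fixed cube. By (10) and (5) with shape $\mathbf 1$, we would have $V_T\geqslant cT$, contrary to Proposition 2.1. Hence $\varepsilon:=\max(\varepsilon_1,T^{-2})\to0$ uniformly on $X_R$. Moreover, (3) with $u=0$ gives
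$$\max_jr_j\leqslant V_T\leqslant\langle\lambda,g_T\rangle\leqslant\sum_ja_jr_j+Ce^{-\alpha T}. \tag{15}$$
Since $\sum_ja_j\leqslant1+\varepsilon$, this proves (i).

(Step 2) Number the modes so that $r_1\geqslant r_j+\gamma$ for $j\geqslant2$, and let constants depend on $\gamma$. By (15), $a_j\leqslant C\varepsilon$ for $j\geqslant2$. If $\varepsilon_1\leqslant0$, then $v=0$ and Lemma 4.1 suffices.

Otherwise, we claim that $T\delta_1\leqslant C$. If $\varepsilon_1<T^{-2}$, this follows from $a_1\geqslant1/2$. If $\varepsilon_1\geqslant T^{-2}$, then $\delta_j\geqslant c$ for $j\geqslant2$. In that case (10) and (5), with shape $(\delta_1,1,\dots,1)$, give $V_T\geqslant(c-C_d/L)T\delta_1$. A large fixed $L$ proves the claim.

Now (5), (9) and Lemma 4.1 give $\Delta_T\leqslant C\varepsilon^{1/(2n)}+C/L$ for every fixed $L$ and large $T$. This proves (ii).

(Step 3) We have $r_j(T)=\varrho_j(\omega_jT)$, where $\varrho_j(\theta)=|e^{-\mathrm i\theta}z_{f,j}-z_{0,j}|/|\beta_{j1}|$. In case (iii), each $\varrho_j$ takes each value at most twice per period. Consider the closed subset of the torus on which two of the $\varrho_j(\theta_j)$ differ by at most $\gamma$. Its normalized measure tends to zero with $\gamma$. By Weyl's equidistribution theorem, this measure bounds the upper density of the horizons with $\omega T$ in the set. Part (ii) covers the other horizons. ∎

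**Remark 4.1.**

1. Under (D), Theorem 4.2 shows that each actuator accumulates on-time at an asymptotically constant rate. In the purely hyperbolic case, by contrast, (2) and the bound on $\lambda$ confine all action to bounded intervals at the two ends.
2. The limiting cost $\max_jr_j$ is a norm of $\zeta$, and path length in a norm does not depend on the speed of travel. The limiting problem alone therefore cannot select the curve (1).
3. The exponent $1/(dn)$ is not claimed to be optimal.

## V. Examples

In this section we consider
$$\dot z_j=\mathrm i\omega_jz_j+u,\qquad j=1,\dots,d, \tag{16}$$
with one input and distinct positive frequencies.

*Minimum energy.* The control minimizing $\int_0^Tu^2\,dt$ has the form $u=\operatorname{Re}\sum_j\lambda_je^{\mathrm i\omega_jt}$. Then $\int_0^te^{-\mathrm i\omega_js}u\,ds=\lambda_jt/2+O(|\lambda|)$, so $\lambda=O(1/T)$. Its trajectory stays within $O(1/T)$ of (1) for all distinct frequencies. The arithmetic obstruction thus comes from the hands-off cost.

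*Commensurate frequencies.* If all $\omega_j$ are integer multiples of one number, the functions $e^{-\mathrm i\omega_jt}u_T$ have a common period independent of $T$. The on-time per period is $O(1/T)$, so $\Delta_T=O(1/T)$, although (D) fails. Hence Assumption 2(ii) cannot be removed from Theorem 4.4.

*Two oscillators.* The case $d=2$ of (16) is now settled for every ratio $\xi=\omega_1/\omega_2\neq1$. All pairs have the interpolating turnpike property if and only if $\xi$ is rational or $q^2\operatorname{dist}(q\xi,\mathbb Z)\to\infty$. This holds for $\xi=\sqrt2$. It fails for $\xi=\sum_{r\geqslant0}2^{-3^r}$, since $q=2^{3^r}$ gives $q^2\operatorname{dist}(q\xi,\mathbb Z)\leqslant2$.

*Resonant algebraic frequencies.* Nonresonance is also needed in Corollary 4.5(i). Let $\varpi=(1,\sqrt2,\sqrt3)$, and take the 15 frequencies $\varpi_i$, $2\varpi_i$, $3\varpi_i$ and $\varpi_j\pm\varpi_i$ for $i<j$. By Dirichlet's theorem, infinitely many $k\in\mathbb Z^3$ satisfy $|k\cdot\varpi|\leqslant C|k|^{-2}$. Let $e$ be the Euclidean unit vector along such a $k$, and put
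$$P(\theta)=\frac1{12}\Big(\sum_{i=1}^3e_i\sin\theta_i\Big)^2+\frac12\sum_{i=1}^3(1-\cos\theta_i)^2(2+\cos\theta_i).$$
Its mean is $\bar P=3+1/24$. With $y_i=1+\cos\theta_i$, the Cauchy–Schwarz inequality gives $P\leqslant\sum_i(2-y_i^2/2+y_i/6)\leqslant6+1/24$. So, for $0<s\leqslant1/24$,
$$f(t)=\frac{\bar P-P(\varpi t-\phi)}{\bar P-s}$$
is a switching function with $f\geqslant-1$. The control $\mathrm{dz}(f)$ equals 1 where $P<s$ and vanishes elsewhere. As in Step 2 of the proof of Proposition 2.1, it is the maximum hands-off control from $x_0=0$ to the point that it reaches.

The set $\{P<s\}$ contains $\{|\theta|\leqslant cs^{1/4},\ |e\cdot\theta|\leqslant cs^{1/2}\}$, so its volume is at least $cs$. Modulo $2\pi$, it lies in the same set with $C$ in place of $c$. Take $s=c_0|k|^{-2}$, with $c_0$ so small that $|k\cdot\theta|\leqslant\pi/4$ there, and take $T=2\pi/|k\cdot\varpi|$. The mean on-time over $\phi$ is at least $cTs\geqslant r>0$, with $r$ independent of $k$. Choose $\phi$ and then decrease $s$ so that the on-time equals $r$.

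The terminal points are bounded, and the mode of frequency 1 has $|\zeta_1(T)|\geqslant r/2$ for large $k$. The angle $k\cdot(\varpi t-\phi)$ makes exactly one turn, so the control vanishes on an interval of length at least $3T/8$. Hence $\Delta_T\geqslant3r/32$, and the convergence cannot be uniform on bounded sets.

## VI. Conclusions

We studied the maximum hands-off control for the end points of [1], in systems that are controllable from each input and whose imaginary eigenvalues are nonzero, simple and nonresonant. The interpolation of the two free motions is a turnpike for all these end points exactly when the frequencies satisfy (D). The turnpike is explicit and does not involve $B$, so it can serve as an approximation of the optimal state on long horizons. When (D) fails, the optimal control concentrates in short windows for some end points and horizons. A criterion for general resonant spectra, and the case of Jordan blocks on the imaginary axis, are not obtained here.

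## References

[1] N. Sakamoto and M. Nagahara, "The turnpike property in the maximum hands-off control," arXiv:2004.14575, 2020.

[2] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Automat. Control*, vol. 61, pp. 735–747, 2016.

[3] M. Athans and P. L. Falb, *Optimal Control*. McGraw-Hill, 1966.

[4] E. Trélat and E. Zuazua, "Turnpike in optimal control and beyond: a survey," arXiv:2503.20342, 2025.

[5] A. Agrachev and B. Kazandjian, "Optimal control for linear systems with $L^1$-norm cost," arXiv:2404.07913, 2024.

[6] E. Trélat, "Linear turnpike theorem," arXiv:2010.13605, 2020.

[7] M. Fliess, C. Lobry, and E. Trélat, "A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems," arXiv:2604.05511, 2026.

[8] A. Fedorov and A. Ovseevich, "Asymptotic control theory for a system of linear oscillators," arXiv:1308.6090, 2013.

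[9] O. Dalin, A. Ovseevich, and M. Margaliot, "On the asymptotic switching density in time-optimal control of linear systems," arXiv:2609.07431, 2026.

[10] L. W. Neustadt, "Optimization, a moment problem, and nonlinear programming," *SIAM J. Control*, vol. 2, pp. 33–53, 1964.

[11] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, pp. 981–1015, 1999.

[12] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

[13] N. Technau and M. Widmer, "On a counting theorem of Skriganov," arXiv:1611.02649, 2016.

[14] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, pp. 189–201, 1970.
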